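# The size of linear programs for diverse routing with resilient arcs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gomes and Żotkiewicz studied the shortest pair of paths that may share only resilient arcs and the end nodes of the arcs they share, each shared arc being paid for once. They modelled it by a mixed integer program of linear size. We ask how far the linear relaxation of such a model can be strengthened. Arbitrary variables and constraints are allowed, provided that the constraints do not depend on the arc costs.

For acyclic networks with $n$ nodes and $m$ arcs we give an exact linear program with $O(nm)$ inequalities. We prove that no constant integrality gap can be guaranteed with $o(nm/\log^3 n)$ inequalities, at any density $m=\Theta(n^{1+\beta})$ with rational $\beta\in(0,1]$. If every intermediate end node of a resilient arc has at most one incoming or at most one outgoing arc, then linear size gives gap 2, but every constant below 2 again needs $\Omega(nm/\log^3 n)$ inequalities in the worst case. For symmetric networks the same lower bound holds for every constant below $3/2$. Each lower bound has a bounded-degree version of the form $m^{2-o(1)}$. No complexity assumption is used.

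*Keywords:* routing, resilient arcs, disjoint paths, extended formulations, integrality gap

## 1. Introduction and motivation

An arc that is protected at a lower network layer can safely carry both a working path and its backup. Gomes and Żotkiewicz [1] combined this observation with node disjointness in the problem Shortest Node-Disjoint Pair of Paths Sharing Resilient Arcs (SNDP²SRA). They treated it in two ways. The first is a mixed integer program (MIP) with a constant number of constraints per node and arc. The second is a search that repeatedly calls a failure-disjoint path algorithm, at a cost of roughly $nm$ operations per call.

The MIP is small, but its linear relaxation is weak: an arc carrying one path can be charged as half of a shared arc. It is natural to try to repair this with further variables and valid inequalities. The attempt looks most promising where the problem is easy. We call a network *plain* if every end node of a resilient arc, other than the source and the target, has at most one incoming arc or at most one outgoing arc. All networks of maximum total degree $\Delta\le3$ are plain. In a plain network the first call of the supporting algorithm FDP-NF of [1] already solves the problem.

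We show that a repair needs almost $nm$ inequalities even there, and that in acyclic networks $O(nm)$ inequalities remove the gap completely. Table 1 lists the lower bounds. They apply to every linear program whose constraints are chosen for the given network, resilient arcs and terminals, but before the costs are known.

*Table 1: Number of inequalities needed in the worst case. Here $\beta\in(0,1]$ is any fixed rational number.*

| Networks | Gap required | Density $m=\Theta(n^{1+\beta})$ | Bounded degree |
|---|---|---|---|
| acyclic, plain | constant below 2 | $\Omega(nm/\log^3n)$ | $m^{2-o(1)}$, $\Delta=3$ |
| acyclic | any constant | $\Omega(nm/\log^3n)$ | $m^{2-o(1)}$, $\Delta=4$ |
| symmetric, with symmetric costs | constant below $3/2$ | $\Omega(nm/\log^3n)$ | $m^{2-o(1)}$, at most 3 links per node |

In plain acyclic networks there is thus essentially no useful intermediate size. Linear size guarantees a factor of 2, and guaranteeing 1.99 is, up to a factor of $\log^3n$ at these densities, as expensive as being exact.

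Section 2 discusses earlier work and Section 3 fixes the model. Section 4 gives the two upper bounds. The tools for the lower bounds are developed in Section 5 and applied in Section 6. Section 7 concludes.

## 2. Literature review of relaxations and their limits

Shortest pairs of disjoint paths can be computed by the method of Suurballe and Tarjan [2]. Żotkiewicz, Ben-Ameur and Pióro [3] gave a polynomial algorithm for pairs that may share resilient arcs, with no restriction on shared nodes. It underlies the algorithms of [1].

The closest earlier result on relaxations is due to Adjiashvili, Hommelsheim, Mühlenthaler and Schaudt [4]. They showed that the natural relaxation of the fault-tolerant path problem with $k$ failures has integrality gap $k+1$. For $k=1$, which is the problem of [3], the gap is 2. Chekuri and Jain [5] gave a gap of $\Omega(k)$ in undirected graphs. Each of these results concerns one particular linear program, whereas ours concern all programs below a given size.

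Yannakakis [6] related the size of arbitrary linear programs to nonnegative factorizations, and Braun et al. [7] extended this relation to approximations. The best-known lower bounds of this kind are superpolynomial, such as that of Rothvoss for matchings [8]. Our problem has small exact programs in acyclic networks, so the task is to find the right polynomial. A recent preprint [9] gives a near-cubic bound of this type for spanning trees.

Our proof follows the scheme of Chan, Lee, Raghavendra and Steurer [10]: truncate the factors, approximate each by a function of few coordinates, and plant a small instance at random. Their theorem turns $d$ rounds of the Sherali–Adams hierarchy into a size bound of $n^{d/2}$ for constraint satisfaction. We cannot afford a constant-factor loss in the exponent, and the planted instance must fit into a network of prescribed density. We therefore prove the version we need in full.

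Three further ideas are borrowed. Constraints that are satisfiable locally but not around a long cycle are standard in Sherali–Adams gaps [11]. Overlapping tuples were used to obtain sparse hard instances by Lincoln, Vassilevska Williams and Williams [12]. The exact program adapts the pebbling method of Fortune, Hopcroft and Wyllie [13].

## 3. Problem formulation

We keep the notation of [1].

**Sets:**

- $\mathcal V$: nodes, with $n=|\mathcal V|$.
- $\mathcal A$: arcs, which are ordered pairs of nodes, with $m=|\mathcal A|$.
- $\mathcal S\subseteq\mathcal A$: resilient arcs. The other arcs are *unreliable*.

**Parameters:**

- $s,t$: source and target.
- $c_a>0$: cost of arc $a$.

A *network* consists of all these data except the costs. It is *symmetric* if every arc has a reverse arc of the same type. The two arcs form a *link*, and costs are symmetric if they agree on each link.

A pair $(p,q)$ of simple $s$–$t$ paths is *failure-disjoint* if all its common arcs are resilient. It is *admissible* if, in addition, every common node other than $s$ and $t$ is an end of a common arc. Its cost is $\sum_{a\in p\cup q}c_a$. SNDP²SRA asks for the minimum cost $\mathrm{OPT}(c)$ of an admissible pair. We consider only connected networks in which such a pair exists.

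A *formulation* for a network is a polyhedron $Q$, of any dimension, with an affine map $\pi:Q\to\mathbb R^{\mathcal A}$ whose image contains the incidence vector of $p\cup q$ for every admissible pair. Its *size* is the number of inequalities defining $Q$. Equations are not counted. Put

$$\mathrm{LP}(c)=\inf_{w\in Q}c\cdot\pi(w).$$

The formulation has *gap at most* $\rho\ge1$ if $\mathrm{OPT}(c)\le\rho\,\mathrm{LP}(c)$ for all positive $c$. Adding $\varepsilon$ to every cost and letting $\varepsilon\to0$ shows that

$$c\cdot\pi(w)\ge \mathrm{OPT}(c)/\rho\qquad\text{for all }w\in Q \tag{1}$$

then holds for nonnegative costs too. The same is true within the class of symmetric costs.

**Example.** The linear relaxation of the MIP in [1] is a formulation of size $O(m)$ with $\pi_a=x_a-r_a$. There $x_a$ counts the paths on $a$, and $r_a\le x_a/2$ indicates sharing.

## 4. Two reference formulations

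### 4.1. A formulation of linear size

Let $x\ge0$ be an $s$–$t$ flow of value 2. Require $x_a\le1$ on unreliable arcs, and outflow at most 1 at every node outside $\{s,t\}$ that is incident to no resilient arc. Add variables $\pi_a\ge x_a/2$.

**Theorem 1.** *In plain networks this formulation has size $O(m)$ and gap at most 2.*

PROOF. Every admissible pair gives a feasible point. Conversely, by flow integrality and cycle removal, $c\cdot x$ is minimized by an integral acyclic flow. This flow is the sum of two simple paths, whose common arcs are resilient.

A common intermediate node has outflow 2, so it is incident to a resilient arc. As the network is plain, the node has a unique incoming or a unique outgoing arc, and both paths use that arc. The pair is therefore admissible. Its cost is at most $\min c\cdot x=2\,\mathrm{LP}(c)$. ∎

The relaxation of the MIP in [1] implies these constraints once $r_a$ is fixed at 0 on unreliable arcs, as it is in every integral solution. With this fixing it also has gap at most 2 in plain networks.

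### 4.2. An exact formulation for acyclic networks

Order the nodes topologically and move two tokens from $s$ to $t$. A state is either a pair $\{v,v'\}$ of distinct positions, or one of $(v,0)$ and $(v,1)$, meaning that both tokens are at $v$. The flag 0 records that they arrived by different arcs. The initial state is $(s,1)$, and the final states are $(t,0)$ and $(t,1)$. The moves from non-final states are the following.

1. From $(v,0)$ or $(v,1)$, both tokens take a resilient arc $(v,w)$ and reach $(w,1)$.
2. From $(v,1)$, they take distinct arcs $(v,w)$ and $(v,w')$ and reach $\{w,w'\}$.
3. From $\{v,v'\}$ with $v$ earlier than $v'$, the token at $v$ takes an arc $(v,w)$. The new state is $\{w,v'\}$ if $w\ne v'$, and $(v',0)$ otherwise.

Let $Q$ be the set of unit flows from the initial state to the final states. Let $\pi_a$ be the total flow on the moves that use $a$.

**Theorem 2.** *In acyclic networks this formulation has size $O(nm)$ and gap 1.*

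PROOF. There are $O(nm)$ moves, and the only inequalities are their nonnegativity constraints. The state graph is acyclic, so $Q$ is the convex hull of the complete move sequences.

A token never leaves a node while the other token is behind it. Hence a node lies on both traced paths exactly when the tokens occupy it simultaneously. Common arcs therefore arise only from move 1, and each arc of the union is counted once. A common intermediate node is entered by a common arc if its flag is 1, and left by one if its flag is 0. Thus each sequence is mapped to the incidence vector of an admissible pair.

Conversely, the paths of an admissible pair must leave by a common resilient arc whenever they enter an intermediate node by different arcs. So the moves can trace every admissible pair. ∎

## 5. Supporting constructions

We first define a small graph, the pattern, carrying equations that are locally consistent but globally contradictory. We then show that any nonnegative certificate of the contradiction over all placements of the pattern is long. Finally, we build a network in which the placements are admissible pairs.

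### 5.1. The pattern

Take integers $L\ge1$, $b\ge2$ and $1\le d\le h$, and put

$$\kappa=\lceil h/d\rceil,\qquad \ell=6\kappa,\qquad D=2L\ell,\qquad K=2^{LD},\qquad N=b^{2h+d}.$$

The *pattern* is a chain of $L$ rings with *junctions* $z_0,\dots,z_L$. Ring $j$ consists of an upper and a lower *side*, each a path of $\ell$ edges from $z_{j-1}$ to $z_j$. The vertices are called *sites* and form the set $Z$. There are $D$ edges and at most $D$ sites, and every cycle has length $12\kappa$. Distances in the pattern ignore direction.

A set $T\subseteq Z$ is *local* if $|T|\le2$ or if all distances between its sites are less than $4\kappa$. Subsets of local sets are local.

Let $W=\{1,\dots,b\}^h$ be the set of *words*. A *placement* $\xi:Z\to W$ is produced as follows. Choose a block $X_j$ of $h$ letters for every junction, and a separate *filler* of $\ell d-h$ letters for every side. For a side of ring $j$, concatenate $X_{j-1}$, its filler and $X_j$. The site at position $i\in\{0,\dots,\ell\}$ of this side receives letters $id+1,\dots,id+h$ of the resulting string. In particular $\xi(z_j)=X_j$. In a *random placement* all letters are independent and uniform.

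**Lemma 1.** *Every non-local set contains three distinct sites at which a random placement takes any three prescribed words with probability at most $1/N$.*

PROOF. We count the independent letters on which the words depend. Sites using the same filler letter are at distance less than $\kappa$. A site using a letter of $X_j$ is at distance less than $\kappa$ from $z_j$. So sites at distance at least $2\kappa$ use disjoint sets of letters.

Any two distinct sites together use at least $h+d$ letters. This is immediate for two junctions and for two inner sites of one side. In the remaining case, one site has position $0<i<\ell$ on a side whose filler the other site does not use. It uses $\min\{h,\ id,\ (\ell-i)d,\ \ell d-h\}\ge d$ letters of that filler.

A non-local set contains two sites $z,z'$ at distance at least $4\kappa$ and a third site $z''$. After exchanging $z$ and $z'$ if necessary, $z''$ is at distance at least $2\kappa$ from $z$. The three sites use at least $h+(h+d)$ letters, all of which are determined by the prescribed words. ∎

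Let $\Gamma=\mathbb Z_2^L$, with unit vectors $e_1,\dots,e_L$. The first edge of the upper side of ring $j$ has *twist* $e_j$. All other edges have twist 0. A labelling $\sigma\in\Gamma^Z$ *violates* an edge $zz'$ if $\sigma(z)+\sigma(z')$ differs from its twist. Let $\mathrm{viol}(\sigma)\le D$ be the number of violated edges. Below, $\mathbb E$ denotes the uniform average.

**Lemma 2.** *There is a linear functional $\Psi$ on the real functions on $\Gamma^Z$ such that:*

1. *$\Psi(1)=1$ and $\Psi(\mathrm{viol})=0$;*
2. *$\Psi(f)\ge0$ if $f\ge0$ depends only on the labels of a local set;*
3. *$|\Psi(f)|\le K\,\mathbb E|f|$ for every $f$.*

PROOF. Sites $z,z'$ at distance less than $4\kappa$ are joined by a unique shortest path. Let $g(z,z')$ be the sum of its twists. For three sites with pairwise distances less than $4\kappa$, the three paths have fewer than $12\kappa$ edges in total. Their sum modulo 2 has even degrees and no cycle, so it is empty. Hence

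$$g(z,z')+g(z',z'')=g(z,z'').$$

Let $T\neq\emptyset$ have all distances less than $4\kappa$. By this identity, the equations $\sigma(z)+\sigma(z')=g(z,z')$ for $z,z'\in T$ have exactly one solution for each value at a chosen site. Let $\nu_T$ be uniform on these solutions. For two sites at distance at least $4\kappa$, let $\nu_T$ be uniform on $\Gamma^2$. For local sets $T'\subseteq T$, the marginal of $\nu_T$ on $T'$ is then $\nu_{T'}$.

Define $\Psi$ on the characters $\chi_\theta(\sigma)=(-1)^{\sum_z\theta(z)\cdot\sigma(z)}$, $\theta\in\Gamma^Z$, which form an orthonormal basis. If $T=\{z:\theta(z)\ne0\}$ is local, let $\Psi(\chi_\theta)$ be the mean of $\chi_\theta$ under $\nu_T$, which is 1 for $T=\emptyset$. Otherwise let it be 0.

A function of the labels of a local set $T$ involves only characters supported in $T$. By consistency of the marginals, $\Psi$ gives its mean under $\nu_T$. This proves 2. It also proves 1, because the distribution on the two ends of an edge never violates that edge. Finally, there are at most $K$ characters, each with $|\Psi(\chi_\theta)|\le1$, and each Fourier coefficient of $f$ is at most $\mathbb E|f|$ in absolute value. This proves 3. ∎

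### 5.2. Nonnegative decompositions

A *phase vector* is a map $y:Z\times W\to\Gamma$. With a placement $\xi$ it gives the labelling $y_\xi(z)=y(z,\xi(z))$. For a function $f$ of $y$ and a set $U\subseteq Z\times W$, let $f_U$ be obtained by averaging $f$ over the coordinates outside $U$. The next lemma is a variant of the approximation step in [10].

**Lemma 3.** *Let $0\le f\le M$, $\mathbb Ef=1$ and $H>0$. There is a set $J$ of at most $2DH^2\ln M$ coordinates such that $\mathbb E|f_U-f_{U\cap J}|\le1/H$ whenever $|U|\le D$.*

PROOF. Put $I(U)=\mathbb E[f_U\ln f_U]$. Then $I(\emptyset)=0$ and $I(U)\le\ln M$. Start with $J=\emptyset$. As long as some $U$ with $|U|\le D$ satisfies $I(J\cup U)>I(J)+1/(2H^2)$, add $U$ to $J$. This happens at most $2H^2\ln M$ times.

At the end, every $U$ with $|U|\le D$ satisfies

$$\mathbb E\Big[f_{J\cup U}\ln\frac{f_{J\cup U}}{f_J}\Big]=I(J\cup U)-I(J)\le\frac1{2H^2}.$$

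Pinsker's inequality states that $(\mathbb E|\varphi-\psi|)^2\le2\,\mathbb E[\varphi\ln(\varphi/\psi)]$ for probability densities $\varphi,\psi$. It gives $\mathbb E|f_{J\cup U}-f_J|\le1/H$. Averaging over the coordinates outside $U$ cannot increase this distance. Since the coordinates are independent, it turns the two functions into $f_U$ and $f_{U\cap J}$. ∎

**Lemma 4.** *Let $0<\eta\le1$ and $H=3DK/\eta$. Suppose that nonnegative functions $\lambda_i,f_i$ satisfy*

$$\mathrm{viol}(y_\xi)-\eta=\sum_{i=1}^R\lambda_i(\xi)f_i(y) \tag{2}$$

*for all placements $\xi$ and all phase vectors $y$. Then*

$$R\ge\frac{N}{\big(2DH^2\ln(NH)\big)^3}.$$

PROOF. Write $\tau=2DH^2\ln(NH)$ and suppose that $R\tau^3<N$. In particular $R<N$.

*Truncation.* Discard the terms with $f_i\equiv0$ and rescale the others so that $\mathbb Ef_i=1$. Averaging (2) over $y$ gives

$$\sum_i\lambda_i(\xi)\le D\qquad\text{for every }\xi. \tag{3}$$

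Call $i$ *flat* if $\max f_i\le NH$. If $i$ is not flat, evaluating (2) at a maximizer of $f_i$ gives $\lambda_i(\xi)\le D/(NH)$. Hence

$$\sum_{i\text{ not flat}}\lambda_i(\xi)\le D/H\qquad\text{for every }\xi. \tag{4}$$

*Choice of a placement.* For each flat $i$, Lemma 3 gives a set $J_i$ with $|J_i|\le\tau$. Put $T_i(\xi)=\{z:(z,\xi(z))\in J_i\}$. If $T_i(\xi)$ is not local, then $\xi$ agrees with three elements of $J_i$ whose sites have the property stated in Lemma 1. There are at most $\tau^3$ such triples, so for a random placement this has probability at most $\tau^3/N$. As $R\tau^3<N$, we can fix $\xi$ so that $T_i(\xi)$ is local for all flat $i$.

*Contradiction.* Let $U=\{(z,\xi(z)):z\in Z\}$, and identify the phases on $U$ with $\sigma=y_\xi$. Averaging (2) over the other coordinates gives

$$\mathrm{viol}(\sigma)-\eta=\sum_i\lambda_i(\xi)\,(f_i)_U(\sigma).$$

Apply $\Psi$. The left side becomes $-\eta$. For flat $i$, the function $(f_i)_{U\cap J_i}$ is nonnegative and depends only on the labels of $T_i(\xi)$. Lemmas 2 and 3 therefore give $\Psi((f_i)_U)\ge-K/H$. For the other indices, $\Psi((f_i)_U)\ge-K$. By (3) and (4),

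$$-\eta\ge-\frac{DK}{H}-\frac{DK}{H}=-\frac{2\eta}3,$$

which is false. ∎

### 5.3. The networks

The *basic network* has four parts.

1. **Inner nodes.** There is a node $(z,\alpha)$ for every non-junction site $z$ and every word $\alpha$.
2. **Gadgets.** For every junction $z_j$ and word $\alpha$ there is a resilient *trunk* $(u_{j\alpha},v_{j\alpha})$. If $j>0$, two unreliable *entries*, upper and lower, lead from two new nodes to $u_{j\alpha}$. If $j<L$, two unreliable *exits*, upper and lower, lead from $v_{j\alpha}$ to two new nodes. On each side adjacent to $z_j$, the corresponding new node plays the role of $(z_j,\alpha)$.
3. **Shift arcs.** Let $z'$ follow $z$ on a side. There is an unreliable arc from $(z,\alpha)$ to $(z',\alpha')$ whenever the last $h-d$ letters of $\alpha$ equal the first $h-d$ letters of $\alpha'$.
4. **Access chains.** Number the words $\alpha_1,\dots,\alpha_{|W|}$. Add resilient arcs $(s_i,s_{i+1})$ and $(t_{i+1},t_i)$ for $i<|W|$, and $(s_i,u_{0\alpha_i})$ and $(v_{L\alpha_i},t_i)$ for all $i$. Put $s=s_1$ and $t=t_1$.

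This network is acyclic and plain. It has $\Theta(Db^h)$ nodes and $\Theta(Db^{h+d})$ arcs.

**Example.** For $h=d=1$, each inner site is replaced by $b$ nodes and each junction by $b$ gadgets. The shift arcs over each edge form a complete bipartite graph. A placement picks one node or gadget per site independently, and $N=b^3$.

We shall use three modifications.

- **Degree reduction.** Replace each node incident to a shift arc by a directed path of unreliable arcs, with one node per incident arc. Attach the incoming arcs to the first nodes and the outgoing arcs to the remaining ones. The result is acyclic and has $\Delta=3$.
- **Guarding.** For each $s_i$, add nodes $s_i',s_i''$ and unreliable arcs $(s_i',s_i)$, $(s_i',s_i'')$, $(s_i'',s_i)$. Redirect the chain arc entering $s_i$ to $s_i'$, and make $s_1'$ the source. Treat the target chain in the same way with all directions reversed. The result is acyclic, and has $\Delta=4$ after degree reduction.
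- **Symmetrization.** As a last step, add the reverse of every arc. A reverse arc has the same type and cost as the original, and is likewise called a trunk, entry, exit or shift arc.

In every version, a placement $\xi$ defines an admissible *reference pair*. Both paths use the trunks of the gadgets $(z_j,\xi(z_j))$ and the parts of the access chains needed to reach $s$ and $t$. One path runs along the upper sides and the other along the lower sides, through the nodes $(z,\xi(z))$ or the paths replacing them. In a guarded network they take different routes through each triangle.

Fix a phase vector $y$. A shift arc between $(z,\alpha)$ and $(z',\alpha')$ is *bad* if $y(z,\alpha)+y(z',\alpha')$ differs from the twist of $zz'$. The reference pair of $\xi$ contains exactly $\mathrm{viol}(y_\xi)$ bad arcs.

The trunks of a junction form a cut separating $s$ from $t$. So do its exits and its entries, where they exist. A junction is *shared* by $(p,q)$ if $p\cup q$ contains exactly one of its trunks. Otherwise $p\cup q$ contains at least two.

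**Lemma 5.** *In any version of the network, let $(p,q)$ be a failure-disjoint pair without bad arcs. If junctions $z_i$ and $z_j$ are shared and $i<j$, then $p\cup q$ contains at least four exits of $z_i$ and at least four entries of $z_j$. Without symmetrization, at most one junction is shared.*

PROOF. Both paths cross the trunk cut of $z_i$ exactly once, by the same arc, and likewise for $z_j$. Let $p',q'$ be their subpaths between these two arcs, running from $v_{i\alpha}$ to $u_{j\alpha'}$. We count the arcs used by $p'$ and $q'$ together. No unreliable arc is counted twice, since the paths are simple and failure-disjoint.

Give every node over a site $z$ and a word $\gamma$ the phase $y(z,\gamma)$. Along $p'$ and $q'$ the phase changes only on shift arcs, and there it changes by the twist. So the twists along each subpath sum to $y(z_i,\alpha)+y(z_j,\alpha')$. Fix a ring $k$ with $i<k\le j$. Comparing $k$-th coordinates shows that an even number of arcs over its twisted edge are used.

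These arcs divide the nodes over the upper side of ring $k$ into two sets. The boundary of the first consists of these arcs and the upper exits of $z_{k-1}$. The boundary of the second consists of these arcs and the upper entries of $z_k$. Neither set contains an end of $p'$ or $q'$, so each boundary is crossed an even number of times. Hence an even number of upper exits of $z_i$ are used, and an even number of upper entries of $z_j$.

Each subpath crosses the cut formed by all exits of $z_i$ an odd number of times. The total is even, so the number of lower exits used is also even. Both numbers are positive, because $p'$ and $q'$ begin with the two different exits of $v_{i\alpha}$. This gives at least four exits. The same argument at $u_{j\alpha'}$ gives at least four entries.

Without symmetrization each path contains exactly one exit of $z_i$, so two shared junctions are impossible. ∎

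## 6. Lower bounds for SNDP²SRA

### 6.1. From formulations to decompositions

We keep $L$ fixed and choose the other parameters in one of two ways.

- **Polynomial density.** Fix $d,h$ with $d/h=\beta$, let $b\to\infty$, and do not reduce degrees. Then $m=\Theta(n^{1+\beta})$ and $N=\Theta(nm)$, while $D$ and $K$ are constants.
- **Bounded degree.** Take $d=1$ and $b=2^h$, let $h\to\infty$, and reduce degrees. Then $2^{h^2}\le m\le2^{h^2+O(h)}$, $N=2^{2h^2+h}$, $D=O(h)$ and $K=2^{O(h)}$.

Define the costs $c_y$ as follows. Trunks cost $\omega_1$, entries and exits cost $\omega_2$, bad arcs cost $\Lambda>0$, and all other arcs cost 0. The reference pair of $\xi$ then costs

$$C+\Lambda\,\mathrm{viol}(y_\xi),\qquad\text{where } C=(L+1)\omega_1+4L\omega_2. \tag{5}$$

**Lemma 6.** *Suppose that $\mathrm{OPT}(c_y)\ge\Lambda$ for every $y$, and that a formulation satisfies (1) for all the costs $c_y$. If $\eta=1/\rho-C/\Lambda\ge n^{-1/4}$, then its size is $\Omega(\eta^6nm/\log^3n)$ at polynomial density, and at least $\eta^6m^2/2^{O(\sqrt{\log m})}$ at bounded degree.*

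PROOF. Write the inequalities of $Q$ as $g_i(w)\ge0$, $i=1,\dots,R$, with affine $g_i$. By (1), the affine function $c_y\cdot\pi(w)/\Lambda-1/\rho$ is nonnegative on the nonempty polyhedron $Q$. By Farkas' lemma there are numbers $f_0(y),\dots,f_R(y)\ge0$ with

$$c_y\cdot\pi(w)/\Lambda-1/\rho=f_0(y)+\sum_{i=1}^Rf_i(y)g_i(w)\qquad\text{for all }w\in Q.$$

For each placement choose $w_\xi\in Q$ that is mapped to its reference pair. This choice does not depend on $y$. By (5), substituting $w_\xi$ gives a decomposition (2) with $R+1$ terms, so Lemma 4 applies.

At polynomial density, $H=O(1/\eta)$ and $\ln(NH)=O(\log n)$. At bounded degree, $H=2^{O(h)}/\eta$, $\ln(NH)=O(h^2)$, $N\ge m^2/2^{O(h)}$ and $h\le\sqrt{\log_2m}$. This gives the stated bounds for $R+1$. Both tend to infinity, so they hold for $R$ as well. ∎

### 6.2. Plain networks

The first consequence is that the factor 2 of Theorem 1 persists almost up to the size of Theorem 2.

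**Theorem 3.** *Fix $1\le\rho<2$ and a rational $\beta\in(0,1]$.*

1. *There are arbitrarily large plain acyclic networks with $m=\Theta(n^{1+\beta})$ in which every formulation with gap at most $\rho$ has size $\Omega(nm/\log^3n)$.*
2. *There are arbitrarily large acyclic networks with $\Delta=3$ in which every such formulation has size at least $m^2/2^{O(\sqrt{\log m})}$.*

PROOF. Choose $L$ with $\rho<(2L+1)/(L+1)$. Use neither guarding nor symmetrization. Put $\omega_1=1$, $\omega_2=0$ and $\Lambda=2L+1$, so that $C=L+1$.

A pair containing a bad arc costs at least $\Lambda$. By Lemma 5, any other failure-disjoint pair shares at most one of the $L+1$ junctions. It thus contains at least $2L+1$ trunks. Hence $\mathrm{OPT}(c_y)\ge\Lambda$ for every $y$. Since $\eta$ is a positive constant, Lemma 6 gives both statements. ∎

### 6.3. General acyclic networks

Outside plain networks, the rule on shared nodes can force the paths to use a common arc. Small formulations then lose every constant guarantee.

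**Theorem 4.** *Fix a rational $\beta\in(0,1]$.*

1. *There are arbitrarily large acyclic networks with $m=\Theta(n^{1+\beta})$ in which, for every $1\le\rho\le n^{1/4}$, every formulation with gap at most $\rho$ has size $\Omega\big(nm/(\rho^6\log^3n)\big)$.*
2. *There are arbitrarily large acyclic networks with $\Delta=4$ in which, for the same range of $\rho$, every such formulation has size at least $m^2/\big(\rho^6\,2^{O(\sqrt{\log m})}\big)$.*

PROOF. Take $L=1$ and apply guarding. The paths of an admissible pair start at $s_1'$ and share no unreliable arc, so they enter $s_1$ by different arcs. As $s_1$ is a common node, they must leave it by a common arc. If this arc leads to $s_2'$, the argument repeats. Eventually both paths enter the same gadget and use its trunk. So $z_0$ is shared.

The same argument, run backwards from the target, shows that $z_1$ is shared. By Lemma 5 the pair contains a bad arc, whatever $y$ is. Put $\omega_1=\omega_2=0$ and $\Lambda=1$. Then $\mathrm{OPT}(c_y)\ge1$, $C=0$ and $\eta=1/\rho$, and Lemma 6 applies. ∎

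In particular, for fixed $\delta\in(0,1]$, formulations of size $O(m^{2-\delta})$ have gap at least $m^{\delta/6-o(1)}$ in some acyclic networks with $\Delta=4$. This covers the relaxation of the MIP in [1].

### 6.4. Symmetric networks

The experiments in [1] use symmetric networks. There a path can correct its phase by turning back, but it must pay for additional entries and exits.

**Theorem 5.** *Fix $1\le\rho<3/2$ and a rational $\beta\in(0,1]$. Consider formulations that satisfy $\mathrm{OPT}(c)\le\rho\,\mathrm{LP}(c)$ for all positive symmetric costs.*

1. *There are arbitrarily large symmetric networks with $m=\Theta(n^{1+\beta})$ in which every such formulation has size $\Omega(nm/\log^3n)$.*
2. *There are arbitrarily large symmetric networks with at most three links per node in which every such formulation has size at least $m^2/2^{O(\sqrt{\log m})}$.*

PROOF. Choose $L$ with $\rho<(12L+4)/(8L+4)$, and apply symmetrization without guarding. Put $\omega_1=4$, $\omega_2=1$ and $\Lambda=12L+4$, so that $C=8L+4$.

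A pair containing a bad arc costs at least $\Lambda$. Consider a failure-disjoint pair without bad arcs that shares $k$ junctions. Its trunks cost at least $4(2L+2-k)$. The entries and exits form $2L$ disjoint cuts of unreliable arcs, and the pair contains at least two arcs of each. By Lemma 5, every two successive shared junctions force four further arcs, and different such pairs of junctions involve different cuts. The total cost is therefore at least

$$4(2L+2-k)+4L+4(k-1)=\Lambda.$$

This bound also holds for $k=0$. Since $\eta$ is a positive constant, Lemma 6 applies. ∎

The proofs of Theorems 3 and 5 bound the cost of all failure-disjoint pairs, while the reference pairs are admissible. Both theorems therefore hold for any problem whose feasible pairs lie between these two classes. This includes the problem of [3] and the problem solved by FDP-NF in [1].

### 6.5. Dynamic programs

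A *$(\min,+)$-program* for a network is a fixed sequence of instructions. Each instruction reads an arc cost, or takes the minimum or the sum of two earlier values. The last value is the output $\mathrm{val}(c)$. We use the known passage from dynamic programs to linear programs [14].

**Corollary 1.** *The bounds of Theorems 3 and 4 also hold for the length of every $(\min,+)$-program with $\mathrm{OPT}(c)\le\mathrm{val}(c)\le\rho\,\mathrm{OPT}(c)$ for all positive $c$.*

PROOF. Give the last instruction demand 1. A sum passes its whole demand to each operand, and a minimum divides its demand between its operands in nonnegative parts. The demand of an earlier instruction is the total it receives. Let $x_a$ be the total demand of the instructions reading $c_a$. Eliminating the instructions from last to first shows that the minimum of $c\cdot x$ under these linear constraints is $\mathrm{val}(c)$.

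Add variables $\pi_a\ge x_a/\rho$. Then $\mathrm{LP}(c)=\mathrm{val}(c)/\rho$, which by continuity lies between $\mathrm{OPT}(c)/\rho$ and $\mathrm{OPT}(c)$ for all $c\ge0$. The feasible vectors $\pi$ form a polyhedron that is closed upwards. If it missed the incidence vector of an admissible pair, separation would give $c\ge0$ with $\mathrm{OPT}(c)<\mathrm{LP}(c)$.

We thus have a formulation with gap at most $\rho$, whose size is at most $m$ plus twice the length of the program. The term $m$ is of lower order than the bounds whenever they exceed a suitable constant multiple of $m$. Otherwise it suffices to show that the length is $\Omega(m)$. Every shift arc $a$ lies on a reference pair. Give the other arcs of that pair cost 0, and all arcs outside it cost 1. Then $\mathrm{OPT}=0$ for $c_a=0$, and $\mathrm{OPT}=1$ for $c_a=1$. So the program must read the cost of every shift arc, and there are $\Omega(m)$ of them. ∎

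## 7. Conclusion

For acyclic networks we determined the worst-case size of a good cost-independent linear program for SNDP²SRA. It is $nm$ up to a factor of $\log^3n$ at every density $m=\Theta(n^{1+\beta})$ with rational $\beta\in(0,1]$, and $m^{2-o(1)}$ at bounded degree. Below this size, no strengthening of the MIP in [1] guarantees a constant factor better than 2 in plain networks, or any constant factor in general acyclic networks.

These bounds do not restrict methods that generate constraints after seeing the costs. Nor do they bound the running time of algorithms that use subtraction and branching, such as those in [1, 2]. For symmetric networks we proved only a lower bound. It remains open whether a formulation of size $O(m^{2-\delta})$, for some $\delta>0$, can have a constant gap below 2 for symmetric costs when every node has at most three links.
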